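\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\sffamily Small Gradients and Last-Iterate Tails of Stochastic Gradient Descent\\ under Smooth Convex Interpolation}
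\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of stochastic gradient descent (SGD), run for a known number $n$ of steps on convex $L$-smooth losses with a common minimizer. We prove that step size decay alone, without regularization or averaging, reduces the norm of the population gradient to order $\log(n)\log(\beta^{-1})/n$ with probability $1-\beta$, for any $\beta\le1/4$. In the worst case, no algorithm can gain more than the factor $\log n$, and averaged SGD with a constant step size at most $1/L$ attains only $n^{-1/2}$. We then give an explicit formula, in terms of the deterministic step size schedule, for the worst-case $(1-\beta)$-quantiles of the gradient norm and of the excess risk. The formula is tight up to logarithmic factors for $\beta\le 1/8$ and steps at most $1/L$, provided that either $\beta\le1/(n+1)$ or the steps are below $1/L$ by a factor of order $\log n$. Finally, when interpolation is replaced by $\sigma_\star$-subGaussian noise at the minimizer, a schedule depending only on $L$, $n$ and $\beta$ gives gradient norm of order $n^{-1}+\sigma_\star n^{-1/2}$ up to logarithmic factors, once $n$ exceeds a constant multiple of $\log(\beta^{-1})$.
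\end{abstract}

\section{Introduction}
On a convex $L$-smooth objective $F$, Gradient Descent (GD) started at distance $D$ from a minimizer offers two guarantees after $n$ steps. The optimization error is $\mathcal O(LD^2/n)$, and the gradient norm is $\mathcal O(LD/n)$ \cite{Nes12}. The second does not follow from the first, which only bounds the gradient by $\mathcal O(LD/\sqrt n)$. It is the relevant guarantee when the gradient has a meaning of its own, for instance as the constraint violation in a dual problem.

Stochastic Gradient Descent (SGD) is known to behave much like GD under \emph{interpolation}, that is, when all sample losses have a common minimizer \cite{MBB18,VML19,LVLL21}. Galli, Parletta and Paudice \cite{GPP26} recently showed that this remains true along a single run: with probability $1-\beta$, the average iterate has excess risk $\mathcal O(LD^2\log(\beta^{-1})/n)$. They list the last iterate, and step sizes that need less prior knowledge, as open directions. Their result recovers the first guarantee of GD and leaves the second one open. For stochastic problems, the near-optimal methods for making the gradient small modify the objective through a sequence of regularizers \cite{All18,FSS19}, and the rates known for SGD itself are polynomially slower.

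\paragraph{Contributions.}
We show that the last iterate of SGD recovers both guarantees of GD with high probability, up to logarithmic factors, and we describe which schedules achieve this. The sample losses are convex and $L$-smooth throughout, and schedules may depend on $n$.
\begin{itemize}
\item Under interpolation, we bound the gradient norm and the excess risk of the last iterate for every deterministic schedule with steps at most $2/L$ (Theorem~\ref{thm:main}). One explicit schedule, depending on $L$, $n$ and $\beta$, gives with probability $1-\beta$
\[
\|\nabla F(x_{n+1})\|\lesssim LD\,\frac{\log(n)\log(8/\beta)}{n},\qquad F(x_{n+1})-\min F\lesssim LD^2\,\frac{\log(8/\beta)}{n}.
\]
For $\beta\le1/4$, the first bound is minimax optimal up to the factor $\log n$, and the second up to a constant. In contrast, the average iterate can have gradient norm of order $n^{-1/2}$ for every constant step size at most $1/L$ (Proposition~\ref{prop:limits}). The theorem also covers line search and Polyak steps capped by a schedule, for which $L$ need only be known up to a polynomial factor.

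\item We determine the worst-case \emph{tail} of the last iterate under interpolation, for both error measures and up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The result holds for $\beta\le1/8$ and every deterministic schedule with steps at most $1/L$, provided that either $\beta\le 1/(n+1)$ or the steps are logarithmically smaller. It separates schedules that have the same excess risk. At $\beta=n^{-2}$, linear, cosine and geometric decay all have excess risk of order $n^{-1}$, while their gradient norms are of order $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}$.

\item \emph{Beyond interpolation}, if the gradient noise at the minimizer is $\sigma_\star$-subGaussian and $n\gtrsim\log(8/\beta)$, the same explicit schedule gives gradient norm $\widetilde{\mathcal O}(LD/n+\sigma_\star/\sqrt n)$ (Theorem~\ref{thm:noise}). Thus unmodified SGD attains the optimal noise term up to logarithmic factors, without knowing $\sigma_\star$ or $D$.
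\end{itemize}

\subsection{Related Works}
\noindent\textbf{Making the Gradient Small.}
Suppose that the gradient variance is uniformly bounded by $\sigma^2$. Allen-Zhu \cite{All18} obtained gradient norm $\widetilde{\mathcal O}(n^{-1/2})$ in expectation by recursive regularization. The best exponent that we know of for unregularized SGD on general smooth convex objectives is $3/8$, from the same work. Foster et al.\ \cite{FSS19} combined recursive regularization with acceleration, obtaining $\widetilde{\mathcal O}(LD/n^2+\sigma/\sqrt n)$ and nearly matching lower bounds. As stated, these results give no fast rate under interpolation, where the variance at $x_1$ can be of order $L^2D^2$. Geometric decay has been analyzed for other purposes, including the excess risk of least squares \cite{GKKN19} and adaptation to noise under the Polyak--\L{}ojasiewicz condition or strong convexity \cite{LZO21,VDB22}.

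\medskip
\noindent\textbf{The Last Iterate.}
Under interpolation, in-expectation bounds on the excess risk are proved for constant steps in \cite{ASSK25,GCKP25}, and \cite{SK26} obtains $\widetilde{\mathcal O}(1/n)$ for every fixed step below $2/L$. Linear decay is known to be optimal for function values in several models \cite{ZG25,DCMM23}. Under uniform noise conditions, high-probability bounds appear in \cite{LZ24} and exact in-expectation bounds in \cite{GS26,CR26}; see \cite{OPW26} for almost sure rates. These results concern function values. To the best of our knowledge, neither the fast gradient rate nor the dependence of the tails on the schedule was known under interpolation.

\medskip
\noindent\textbf{Techniques.}
We use four existing ideas. The use of Fej\'er monotonicity to bound the noise comes from \cite{GPP26}. Lemma~\ref{lem:conc} combines the method of Pinelis \cite{Pin94} with the truncation of Fuk and Nagaev \cite{FN71}. Lemma~\ref{lem:gd} is a discrete version of a classical smoothing estimate for gradient flows \cite{Bre73,AGS08}, proved with a potential like those in \cite{TB19}. Lemma~\ref{lem:env} is a Moreau envelope form of the moving comparator of \cite{ZG25}; an envelope potential is also used in \cite{CR26}. The main new step is to chain the smoothing estimate along noiseless runs restarted from the SGD trajectory, while the envelope controls the noise.

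\section{Problem Setting}\label{sec:setting}
Let $\cX$ be a real separable Hilbert space. We want to minimize $F(x)=\E[f(x,Z)]$ over $\cX$, given independent copies $Z_1,\dots,Z_n$ of $Z$. As usual, $f$ is jointly measurable, $F$ is finite, and $\nabla F(x)=\E[\nabla f(x,Z)]$.

\begin{assumption}[Convexity and Smoothness]\label{ass:cvx}
Almost surely, $f(\cdot,Z)$ is convex and its gradient is $L$-Lipschitz. The objective $F$ has a minimizer $x_\star$.
\end{assumption}
\begin{assumption}[Interpolation]\label{ass:int}
Almost surely, $x_\star$ minimizes $f(\cdot,Z)$.
\end{assumption}

\paragraph{Notation.}
We write $\Delta(x)=F(x)-F(x_\star)$ and $[n]=\{1,\dots,n\}$. We set $\cF_k=\sigma(Z_1,\dots,Z_{k-1})$ and $\E_k=\E[\,\cdot\mid\cF_k]$. The starting point $x_1$ is deterministic, and $D=\|x_1-x_\star\|>0$. For a failure probability $\beta\in(0,1)$ we put
\[
\ell=\log(8/\beta).
\]
The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

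\paragraph{Stochastic Gradient Descent.}
A \emph{schedule} is a deterministic sequence $\eta_1,\dots,\eta_n\ge0$. We consider
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\hat\eta_k\nabla f(x_k,Z_k),\qquad k\in[n],
\end{equation}
where $\hat\eta_k$ is $\cF_{k+1}$-measurable. We call the choice $\hat\eta_k=\eta_k$ \emph{plain SGD}. Our upper bounds also allow the large steps to be chosen adaptively.

\begin{assumption}[Step Size Condition]\label{ass:step}
Almost surely, $\|x_{k+1}-x_\star\|\le\|x_k-x_\star\|$ for all $k\in[n]$, and $\hat\eta_k=\eta_k$ whenever $\eta_k\le1/(4L)$.
\end{assumption}

The following variant of \cite[Proposition 2.1]{GPP26} is proved in Appendix~\ref{app:steps}.

\begin{proposition}\label{prop:steps}
Under Assumptions~\ref{ass:cvx} and~\ref{ass:int}, the following rules satisfy Assumption~\ref{ass:step}. Here $g_k=\nabla f(x_k,Z_k)$.
\begin{enumerate}[label={\rm(\roman*)}]
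\item \textbf{Plain SGD}, if $\eta_k\le 2/L$ for all $k$.
\item \textbf{Stochastic Line Search (SLS)} \cite{VML19}, for any schedule. The step $\hat\eta_k$ is the largest $\eta\in\{\eta_k,\eta_k/2,\eta_k/4,\dots\}$ such that $f(x_k-\eta g_k,Z_k)\le f(x_k,Z_k)-\theta\eta\|g_k\|^2$, for a fixed $\theta\in[1/2,7/8]$.
\item \textbf{Capped Stochastic Polyak Step Size (SPS)} \cite{LVLL21}, for any schedule. The step is $\hat\eta_k=\min\{\eta_k,(f(x_k,Z_k)-f(x_\star,Z_k))/\|g_k\|^2\}$, with $\hat\eta_k=\eta_k$ if $g_k=0$.
\end{enumerate}
\end{proposition}

Our bounds depend on the schedule through the normalized steps and the \emph{remaining time},
\begin{equation}\label{eq:time}
\gamma_k=\min\{1,L\eta_k\},\qquad T_k=1+\sum_{j=k}^n\gamma_j,\qquad H=\log(eT_1).
\end{equation}
Note that $1=T_{n+1}\le T_n\le\dots\le T_1\le n+1$.

\section{Making the Gradient Small}\label{sec:main}
Our first result holds for an arbitrary schedule.

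\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:cvx}--\ref{ass:step} hold, and let $n\ge1$ and $\beta\in(0,1)$. Define
\[
J=\max_{k\in[n]}\frac{\gamma_k^2}{T_k},\qquad K=\max_{k\in[n]}\frac{\gamma_k}{T_k},\qquad \rho=\frac1{T_1}+\min\{\ell^2J,\ell K\}.
\]
With probability at least $1-\beta$,
\begin{equation}\label{eq:main}
\Delta(x_{n+1})\le CLD^2\rho\qquad\text{and}\qquad \|\nabla F(x_{n+1})\|\le CLD\Big(\rho+\ell K+\sqrt{\rho\,\ell KH}\Big).
\end{equation}
In particular, on the same event, $\|\nabla F(x_{n+1})\|\le CLD\sqrt H\,(T_1^{-1}+\ell K)$.
\end{theorem}

The term $1/T_1$ is the rate of GD with the same steps. The quantities $J$ and $K$ measure the effect of one unusual sample. At time $k$ such a sample can displace the iterate by $\gamma_kD$, and SGD has time $T_k$ left to recover. In that time, GD would reduce the displacement to excess risk $LD^2\gamma_k^2/T_k$ and gradient norm $LD\gamma_k/T_k$. Linear decay keeps the first ratio roughly constant over most of the run, and geometric decay does the same for the second. This suggests the following schedules.

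\begin{corollary}\label{cor:schedules}
Let Assumptions~\ref{ass:cvx} and~\ref{ass:int} hold, and let $n\ge2$ and $\beta\in(0,1)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\eta_k=\eta_1e^{-\alpha(k-1)}$, with $\eta_1\ge1/L$ and $\eta_n\le1/(nL)$, and let Assumption~\ref{ass:step} hold. With probability at least $1-\beta$,
\[
\Delta(x_{n+1})\le CLD^2\,\frac{\ell\log(\eta_1/\eta_n)}n,\qquad \|\nabla F(x_{n+1})\|\le CLD\,\frac{\ell\log(\eta_1/\eta_n)\sqrt{\log n}}{n}.
\]
\item Define a schedule backwards, from $T_{n+1}=1$, by
\begin{equation}\label{eq:tuned}
\gamma_k=\min\bigg\{(n^{2/n}-1)\,T_{k+1},\ \sqrt{\frac{T_{k+1}}{300\,\ell n}}\bigg\},\qquad T_k=T_{k+1}+\gamma_k,\qquad \eta_k=\frac{\gamma_k}L.
\end{equation}
With probability at least $1-\beta$, plain SGD satisfies
\[
\Delta(x_{n+1})\le CLD^2\,\frac{\ell}{n},\qquad \|\nabla F(x_{n+1})\|\le CLD\,\frac{\ell\log n}{n}.
\]
\end{enumerate}
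\end{corollary}

The schedule in (i) does not depend on $\beta$. With SLS or SPS it only requires an interval $[L_-,L_+]$ containing $L$, and the cost is $\log(\eta_1/\eta_n)=\log(nL_+/L_-)$. The schedule in (ii) decays roughly linearly at first, and geometrically afterwards. The next result shows that its rates are essentially optimal, and that averaging cannot replace the decay. It is proved, together with the corollary, in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:limits}
Fix $L,D>0$ and $n\ge1$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $\beta\in(0,1/4]$ and $p=\min\{1/2,\log(1/\beta)/(5n)\}$. Consider any possibly randomized algorithm that maps $n$ sample losses to a point $\hat x$. There is a problem on $\R$ satisfying Assumptions~\ref{ass:cvx} and~\ref{ass:int} on which, with probability larger than $\beta$, both $\|\nabla F(\hat x)\|\ge pLD$ and $\Delta(\hat x)\ge pLD^2/2$.
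\item For every constant step size $\eta\in(0,1/L]$, there is a problem of dimension at most two satisfying Assumptions~\ref{ass:cvx} and~\ref{ass:int} on which the average $\bar x_n=\frac1n\sum_{k=1}^nx_k$ of plain SGD satisfies $\bbP\big(\|\nabla F(\bar x_n)\|\ge cLD/\sqrt n\big)\ge c$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
The gradient norm does not decrease along SGD, and bounding it by the excess risk loses a square root. We therefore split the run into blocks, over each of which the remaining time halves, and compare SGD in each block with a noiseless run. Noiseless runs in consecutive blocks have almost the same final gradient bound: the squared norm grows by an additive error, with no multiplicative loss. The errors are governed by the noise, whose variance is bounded by the excess risk. A second process controls the excess risk, and one concentration inequality handles both processes. The three lemmas below are proved in Appendices~\ref{app:facts} and~\ref{app:main}.

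\paragraph{Normalization.}
Replacing $f(x,z)$ by $(f(x_\star+Dx,z)-f(x_\star,z))/(LD^2)$, and multiplying the steps by $L$, we may take $L=D=1$. Let
\[
\xi_k=\nabla f(x_k,Z_k)-\nabla F(x_k),\qquad v_k=\E_k\|\xi_k\|^2.
\]
Under Assumptions~\ref{ass:cvx}--\ref{ass:step}, eq.~\eqref{eq:noise} in Appendix~\ref{app:facts} gives
\begin{equation}\label{eq:basic}
\|x_k-x_\star\|\le1,\qquad\|\xi_k\|\le1,\qquad v_k\le2\Delta(x_k).
\end{equation}
So that the argument can be reused later, until the final paragraph we assume only Assumption~\ref{ass:cvx} with $L=1$, and that there is a deterministic $k_0\in[n]$ such that
\begin{equation}\label{eq:late}
T\coloneqq T_{k_0}\ge2,\qquad\text{and}\qquad \gamma_k\le\tfrac14,\quad x_{k+1}=x_k-\gamma_k(\nabla F(x_k)+\xi_k)\quad\text{for }k_0\le k\le n.
\end{equation}
Time indices start at $k_0$. We will use the elementary bounds
\begin{equation}\label{eq:sums}
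T_k\le\tfrac54T_{k+1},\qquad \sum_{k=k_0}^n\frac{\gamma_k}{T_k}\le\log T,\qquad\sum_{k=k_0}^n\frac{\gamma_k}{\sqrt{T_k}}\le2\sqrt T.
\end{equation}
The last two follow by comparison with an integral, since $\gamma_k=T_k-T_{k+1}$.

\paragraph{Concentration.}
Let $\zeta_k$ be $\cF_{k+1}$-measurable, square integrable vectors with $\E_k\zeta_k=0$. We say that nonnegative $\cF_k$-measurable variables $E_k$ are \emph{driven by} $(\zeta_k)$ if there are $\cF_k$-measurable vectors $u_k$ with
\[
\|u_k\|^2\le E_k,\qquad E_{k+1}\le E_k+2\ip{u_k}{\zeta_k}+\|\zeta_k\|^2.
\]

\begin{lemma}\label{lem:conc}
Let $(E_k)$ be driven by $(\zeta_k)$, and let $\lambda>0$. Outside an event of probability at most $2e^{-\ell}$, every $k$ such that $\lambda\|\zeta_i\|\le1$ for all $i<k$ satisfies
\[
\sqrt{E_k}\le\sqrt{E_{k_0}}+\lambda\sum_{i<k}\E_i\|\zeta_i\|^2+\frac\ell\lambda.
\]
\end{lemma}

\paragraph{Bounding the Gradient.}
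In the next lemma the comparison point is arbitrary, and its gradient enters with coefficient exactly one.

\begin{lemma}\label{lem:gd}
Let $y'$ be obtained from $y$ by steps of GD on $F$, with step sizes in $[0,1]$ that sum to $h>0$. For every $w\in\cX$,
\[
\|\nabla F(y')\|^2\le\|\nabla F(w)\|^2+\frac{\|y-w\|^2}{h^2}.
\]
\end{lemma}

Let $r=\lfloor\log_2T\rfloor\ge1$ and $\tau_j=2^{-j}T$, so that $\tau_r\in[1,2)$. For $0\le j<r$, let $b_j$ be the first $k\ge k_0$ with $T_k\le\tau_j$, and let $b_r=n+1$. For $j\in[r]$, block $j$ consists of the steps $b_{j-1}\le k<b_j$. We have $2\tau_j-\frac14\le T_{b_{j-1}}\le2\tau_j$ and $T_{b_j}\le\tau_j$. Hence $T_k\le2\tau_j$ in block $j$, and the steps of this block sum to
\[
h_j=T_{b_{j-1}}-T_{b_j}\ge\tau_j-\tfrac14\ge\tfrac38\tau_{j-1}.
\]
In block $j$, define the noiseless run
\[
y^j_{b_{j-1}}=x_{b_{j-1}},\qquad y^j_{k+1}=y^j_k-\gamma_k\nabla F(y^j_k).
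\]
Let $\hat y_j=y^j_{b_j}$ be its endpoint, and put $\hat y_0=x_\star$. For $0\le j\le r$, let $e_j=\|x_{b_j}-\hat y_j\|$. Define
\[
W_k=\sum_{i=0}^{j-1}\frac{e_i^2}{\tau_i^2}+\frac{\|x_k-y_k^j\|^2}{\tau_j^2}\qquad\text{for }b_{j-1}\le k\le b_j.
\]
The two definitions at a common endpoint of two blocks agree, and $W_{k_0}=\|x_{k_0}-x_\star\|^2/T^2$. For $k$ in block $j$, we have $(x_{k+1}-y^j_{k+1})/\tau_j=u_k+\zeta_k^W$, where
\[
u_k=\frac{x_k-y_k^j-\gamma_k\big(\nabla F(x_k)-\nabla F(y_k^j)\big)}{\tau_j},\qquad\zeta^W_k=-\frac{\gamma_k\xi_k}{\tau_j}.
\]
A gradient step is nonexpansive, so $\|u_k\|\le\|x_k-y_k^j\|/\tau_j$. Therefore
\begin{equation}\label{eq:Wdriven}
(W_k)\text{ is driven by }(\zeta_k^W),\qquad\text{and}\qquad\|\zeta_k^W\|\le\frac{2\gamma_k}{T_k}\|\xi_k\|.
\end{equation}
Lemma~\ref{lem:gd}, applied in block $j$ with $w=\hat y_{j-1}$, gives $\|\nabla F(\hat y_j)\|^2\le\|\nabla F(\hat y_{j-1})\|^2+e_{j-1}^2/h_j^2$. We sum over $j$, and then use smoothness, $\tau_r<2$ and the Cauchy--Schwarz inequality:
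\begin{equation}\label{eq:gradW}
\|\nabla F(x_{n+1})\|\le\|\nabla F(\hat y_r)\|+e_r\le\frac83\bigg(\sum_{j=0}^{r-1}\frac{e_j^2}{\tau_j^2}\bigg)^{1/2}+\frac{2e_r}{\tau_r}\le\frac{10}3\sqrt{W_{n+1}}.
\end{equation}

\paragraph{Bounding the Excess Risk.}
For $t\ge1$, consider the Moreau envelope
\[
M_t(x)=\min_{y\in\cX}\big\{\Delta(y)+\|x-y\|^2/t\big\}.
\]
The choices $y=x$ and $y=x_\star$ show that $M_t(x)\le\min\{\Delta(x),\|x-x_\star\|^2/t\}$.

\begin{lemma}\label{lem:env}
We have $\Delta\le\frac32M_1$. Moreover, let $t\ge1$, $\gamma\in[0,1/4]$ and $x\in\cX$, and put
\[
N=M_{t+\gamma}(x)-\frac{\gamma}{t+\gamma}\big(\Delta(x)-M_{t+\gamma}(x)\big).
\]
There is a vector $u$, depending continuously on $x$, such that $\|u\|^2\le N$ and, for all $\xi\in\cX$,
\[
M_t\big(x-\gamma(\nabla F(x)+\xi)\big)\le N+2\ip u\zeta+\|\zeta\|^2,\qquad\text{where }\zeta=-\gamma\xi/\sqrt t.
\]
\end{lemma}

Define
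\[
m_k=M_{T_k}(x_k),\qquad d_k=\frac{\gamma_k}{T_k}\big(\Delta(x_k)-m_k\big)\ge0,\qquad P_k=m_k+\sum_{i<k}d_i.
\]
Lemma~\ref{lem:env}, with $t=T_{k+1}$, shows that $d_k\le m_k$ and that $(P_k)$ is driven by $\zeta_k^P=-\gamma_k\xi_k/\sqrt{T_{k+1}}$. Consequently,
\begin{equation}\label{eq:Pfacts}
m_k\le P_k,\qquad\sum_{i\le k}d_i\le P_k,\qquad\Delta(x_{n+1})\le\tfrac32P_{n+1}.
\end{equation}

\paragraph{Combining the Two Bounds.}
The next proposition allows two sets $A_1,A_2$ of exceptional times. They are empty in the present proof and are needed in Section~\ref{sec:law}.

\begin{proposition}\label{prop:core}
Let $\eps=1/300$ and $K>0$, and let $A_1,A_2\subseteq\{k_0,\dots,n\}$ be deterministic. Assume \eqref{eq:late}, that $v_k\le4\Delta(x_k)+4/T$ for $k\ge k_0$, and that
\begin{equation}\label{eq:small}
\frac{\gamma_k^2}{T_k}\le\frac{\eps^2}{\ell^2T}\quad(k\ge k_0,\ k\notin A_1),\qquad\frac{\gamma_k}{T_k}\le K\quad(k\ge k_0,\ k\notin A_2).
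\end{equation}
Let $\Omega$ be the event on which $\|x_{k_0}-x_\star\|\le1$, $\max_{k\ge k_0}\|\xi_k\|\le1$, and
\[
\sum_{k\in A_1}\frac{\gamma_k^2}{T_k}\big(v_k+\|\xi_k\|^2\big)\le\frac{\eps^2}{\ell^2T},\qquad\sum_{k\in A_2}\frac{\gamma_k^2}{T_k^2}\big(v_k+\|\xi_k\|^2\big)\le K^2.
\]
With probability at least $\bbP(\Omega)-4e^{-\ell}$,
\[
\Delta(x_{n+1})\le\frac6T,\qquad\|\nabla F(x_{n+1})\|\le C\bigg(\frac1T+\ell K+\sqrt{\frac{\ell K\log(eT)}{T}}\bigg).
\]
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:conc} twice, and work on $\Omega$ outside the two exceptional events.

First apply it to $(P_k)$ with $\lambda=2\ell\sqrt T$. On $\Omega$ we have $\|\zeta_k^P\|^2\le\frac54\eps^2/(\ell^2T)$ for all $k$, so $\lambda\|\zeta_k^P\|\le1$. Since $P_{k_0}\le1/T$, it follows that
\begin{equation}\label{eq:boot}
\sqrt{P_k}\le\frac{3}{2\sqrt T}+\frac52\,\ell\sqrt T\sum_{i<k}\frac{\gamma_i^2}{T_i}v_i\qquad\text{for all }k\le n+1.
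\end{equation}
We show by induction that $P_k\le4/T$. Suppose that this holds at all times before $k$. By \eqref{eq:Pfacts},
\begin{equation}\label{eq:var}
\frac{\gamma_i}{T_i}v_i\le4d_i+\frac{\gamma_i}{T_i}\Big(4m_i+\frac4T\Big)\le4d_i+\frac{20}{T}\cdot\frac{\gamma_i}{T_i}\quad(i<k),\qquad\sum_{i<k}d_i\le\frac4T.
\end{equation}
For $i\notin A_1$ we have $\gamma_i\le(\eps/\ell)\sqrt{T_i/T}\le\eps/\ell$. We multiply \eqref{eq:var} by $\gamma_i$, sum using \eqref{eq:sums}, and add the contribution of $A_1$:
\[
\sum_{i<k}\frac{\gamma_i^2}{T_i}v_i\le\frac{16\eps}{\ell T}+\frac{40\eps}{\ell T}+\frac{\eps^2}{\ell^2T}\le\frac{57\eps}{\ell T}\le\frac1{5\ell T}.
\]
Now \eqref{eq:boot} gives $\sqrt{P_k}\le2/\sqrt T$, which completes the induction. In particular, $\Delta(x_{n+1})\le6/T$, and \eqref{eq:var} holds with $k=n+1$.

We turn to $(W_k)$. By \eqref{eq:Wdriven}, $\|\zeta_k^W\|\le2K$ on $\Omega$. By \eqref{eq:var} and \eqref{eq:sums},
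\[
\sum_{k}\E_k\|\zeta_k^W\|^2\le4K^2+4K\sum_{k\notin A_2}\frac{\gamma_k}{T_k}v_k\le V\coloneqq4K^2+\frac{80K\log(eT)}T.
\]
Lemma~\ref{lem:conc}, with the deterministic choice $\lambda=\min\{1/(2K),\sqrt{\ell/V}\}$, yields
\[
\sqrt{W_{n+1}}\le1/T+2\sqrt{\ell V}+2\ell K.
\]
The claim follows from \eqref{eq:gradW}.
\end{proof}

\paragraph{Final Bound.}
We return to the setting of Theorem~\ref{thm:main}. If $\rho>\eps^2/4$, then \eqref{eq:main} holds because $\|x_{n+1}-x_\star\|\le1$. Otherwise, let $k_0$ be the first index with $T_{k_0}\le\eps^2/\rho$. We have $T_1\ge1/\rho>\eps^2/\rho\ge4$, and $T_k$ decreases by at most one at each step. Hence $T=T_{k_0}$ satisfies
\begin{equation}\label{eq:restart}
3\le\frac{3\eps^2}{4\rho}\le T\le\frac{\eps^2}\rho.
\end{equation}
We claim that $\ell^2\gamma_k^2\le\rho T_k$ for $k\ge k_0$. This is immediate if $\rho\ge\ell^2J$. If instead $\rho\ge\ell K$, it follows from $\ell\gamma_k\le\rho T_k\le1$. By \eqref{eq:restart}, condition \eqref{eq:small} therefore holds with $A_1=A_2=\emptyset$. Also $\gamma_k\le\eps$ for $k\ge k_0$, so Assumption~\ref{ass:step} gives \eqref{eq:late}. By \eqref{eq:basic}, the variance condition holds and $\bbP(\Omega)=1$. Since $1/T\le C\rho$ and $4e^{-\ell}\le\beta$, Proposition~\ref{prop:core} gives \eqref{eq:main}. The last assertion of the theorem follows from $\rho\le T_1^{-1}+\ell K$. \qed

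\section{The Tail of the Last Iterate}\label{sec:law}
We now determine how the whole tail depends on the schedule. The proofs are in Appendix~\ref{app:law}. We treat the two error measures together by writing
\[
\cE_1=\frac{\Delta(x_{n+1})}{LD^2},\qquad\cE_2=\frac{\|\nabla F(x_{n+1})\|^2}{L^2D^2},\qquad w_{k,q}=\frac{\gamma_k^2}{T_k^q}\quad(q=1,2).
\]
Define the \emph{tail profile} of the schedule by
\begin{equation}\label{eq:profile}
\Lambda_q(\beta)=\frac1{T_1^q}+\frac1{T_1}\sum_{k=1}^nw_{k,q}+\omega_q,\qquad\omega_q=\frac1m\max_{A\subseteq[n],\,|A|\le m}\ \sum_{k\in A}w_{k,q},\qquad m=\lceil\beta T_1\rceil.
\end{equation}
The three terms account for the initial error, for frequent small gradients, and for one rare large gradient. Only the last depends on $\beta$. It is the average of the $m$ largest weights.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:cvx}--\ref{ass:step} hold, and let $\beta\in(0,1)$. Suppose that $\beta\le1/T_1$, or that $\max_k\gamma_k\le1/(4H)$. With probability at least $1-\beta$,
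\[
\cE_1\le C\ell^2\Lambda_1(\beta)\qquad\text{and}\qquad\cE_2\le C\ell^2H\Lambda_2(\beta).
\]
\end{theorem}

The converse holds for each individual schedule, already on quadratic losses.

\begin{theorem}\label{thm:lower}
Let $L,D>0$, $q\in\{1,2\}$ and $\beta\in(0,1/8]$. For every schedule with $\eta_k\le1/L$, there is a finite-dimensional problem with quadratic losses, satisfying Assumptions~\ref{ass:cvx} and~\ref{ass:int}, on which plain SGD has
\[
\bbP\big(\cE_q\ge c\,H^{-2}\Lambda_q(\beta)\big)>\beta.
\]
The problem and its dimension may depend on $q$, $\beta$ and the schedule.
\end{theorem}

Since $H\le\log(e(n+1))$, the profile is the worst-case $(1-\beta)$-quantile of $\cE_q$, up to logarithmic factors, whenever both theorems apply. Table~\ref{tab:rates} evaluates it for common schedules.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Schedule & $\gamma_k/\gamma_1$ & Excess risk & Gradient norm\\
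\midrule
Constant & $1$ & $\min\{1,(\beta n)^{-1}\}$ & $\min\{1,\ \beta^{-1/2}n^{-1/2}\}$\\
Linear & $(n-k+1)/n$ & $n^{-1}$ & $\min\{n^{-1/2},\ \beta^{-1/2}n^{-3/4}\}$\\
Cosine & $\sin^2\big(\pi(n-k+1)/(2n)\big)$ & $n^{-1}$ & $\min\{n^{-2/3},\ \beta^{-1/2}n^{-5/6}\}$\\
Geometric & $n^{-(k-1)/(n-1)}$ & $n^{-1}$ & $n^{-1}$\\
\bottomrule
\end{tabular}
\caption{Worst-case $(1-\beta)$-quantiles for plain SGD with $L=D=1$, $n\ge2$ and $\beta\le1/8$, up to factors polylogarithmic in $n/\beta$. The entries hold for $\gamma_1=1/(4\log(e(n+1)))$, and also for $\gamma_1=1$ if $\beta\le1/(n+1)$.}
\label{tab:rates}
\end{table}

\begin{remark}
Theorem~\ref{thm:lower} has two further consequences for $\beta=1/(8(n+1))$, where $\Lambda_2(\beta)\ge T_1^{-2}+K^2$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Gradient norm $\widetilde{\mathcal O}(1/n)$ requires $T_1=\widetilde\Omega(n)$ and $K=\widetilde{\mathcal O}(1/n)$. Since $T_{k+1}\ge(1-K)T_k$, every halving of the remaining time must then take $\widetilde\Omega(n)$ iterations. In this sense geometric decay is necessary.
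\item Knowing the horizon is necessary as well. Fix an infinite schedule with $\eta_k\le1/L$, and stop it at time $n$. Either $\gamma_n\ge n^{-1/2}$ infinitely often, or $T_1\le3\sqrt n$ for all large $n$. As $K\ge\gamma_n/2$, the worst-case quantile of the gradient norm is $\widetilde\Omega(n^{-1/2})$ for infinitely many $n$.
\end{enumerate}
\end{remark}

\section{Extensions}\label{sec:ext}
\paragraph{Low Noise Regime.}
We now drop Assumption~\ref{ass:int} and keep the schedule \eqref{eq:tuned} unchanged.

\begin{assumption}[Noise at the Minimizer]\label{ass:noise}
The numbers $\sigma_\star,B\ge0$ satisfy
\[
\E\|\nabla f(x_\star,Z)\|^2\le\sigma_\star^2,\qquad\bbP\big(\|\nabla f(x_\star,Z)\|>B\big)\le\frac\beta{4n}.
\]
\end{assumption}

\begin{theorem}\label{thm:noise}
Let $\beta\in(0,1)$ and $n\ge43200\,\ell$, and let Assumptions~\ref{ass:cvx} and~\ref{ass:noise} hold. With probability at least $1-\beta$, plain SGD with the schedule \eqref{eq:tuned} satisfies
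\[
\|\nabla F(x_{n+1})\|\le C\log(n)\bigg(\frac{(LD+B)\,\ell}{n}+\sigma_\star\sqrt{\frac\ell n}\bigg).
\]
\end{theorem}

The proof is in Appendix~\ref{app:noise}. Under the subGaussian condition $\E\exp(\|\nabla f(x_\star,Z)\|^2/\sigma_\star^2)\le2$ of \cite{GPP26}, one can take $B=\sigma_\star\sqrt{\log(8n/\beta)}$, which gives the rate $\widetilde{\mathcal O}(LD/n+\sigma_\star/\sqrt n)$. A finite moment of any order $p>2$ gives $B=\mathcal O((n/\beta)^{1/p})$, so for fixed $\beta$ the term involving $B$ is again of lower order. The term $\sigma_\star/\sqrt n$ cannot be avoided by any algorithm \cite{FSS19}.

The schedule uses neither $\sigma_\star$, $B$ nor $D$. It also adapts to curvature. If $F$ is in addition $\mu$-strongly convex, then $\Delta\le\|\nabla F\|^2/(2\mu)$, so on the same event
\[
\Delta(x_{n+1})\le\frac{C\log^2n}{\mu}\bigg(\frac{(LD+B)^2\ell^2}{n^2}+\frac{\sigma_\star^2\,\ell}{n}\bigg),
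\]
although $\mu$ is unknown to the algorithm.

\section{Conclusions}
For smooth convex losses under interpolation, a decaying schedule lets the last iterate of SGD match GD in both excess risk and gradient norm, with high probability and up to logarithmic factors. The same schedule gives the optimal noise term for the gradient, again up to logarithmic factors, when there is subGaussian noise at the minimizer.

Two gaps remain. Our gradient bound exceeds the lower bound of Proposition~\ref{prop:limits} by a factor $\log n$. Also, we have not proved that the profile \eqref{eq:profile} is an upper bound when $\beta>1/T_1$ and some steps exceed $1/(4LH)$. In that range, Theorems~\ref{thm:main} and~\ref{thm:lower} still apply but need not match.

\appendix
\section{Appendix: Mathematical Facts and Technical Lemmas}\label{app:facts}
\paragraph{Convex Analysis.}
A convex $1$-smooth function $\phi$ satisfies, for all $x$ and $y$,
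\begin{equation}\label{eq:coco}
\ip{\nabla\phi(x)}{x-y}\ge\phi(x)-\phi(y)+\tfrac12\|\nabla\phi(x)-\nabla\phi(y)\|^2.
\end{equation}
Adding the same inequality with $x$ and $y$ exchanged gives co-coercivity,
\begin{equation}\label{eq:coco2}
\|\nabla\phi(x)-\nabla\phi(y)\|^2\le\ip{\nabla\phi(x)-\nabla\phi(y)}{x-y}.
\end{equation}
Hence $x\mapsto x-\gamma\nabla\phi(x)$ is nonexpansive for $\gamma\in[0,2]$. If $\phi$ has a minimizer, \eqref{eq:coco} also gives $\|\nabla\phi\|^2\le2(\phi-\min\phi)$.

\paragraph{Gradient Noise.}
Under Assumption~\ref{ass:cvx} with $L=1$,
\begin{equation}\label{eq:noise}
\|\xi_k\|\le\|x_k-x_\star\|+\|\nabla f(x_\star,Z_k)\|,\qquad\sqrt{v_k}\le\sqrt{2\Delta(x_k)}+\big(\E\|\nabla f(x_\star,Z)\|^2\big)^{1/2}.
\end{equation}
To see this, let $g=\nabla f(x_k,Z_k)-\nabla f(x_\star,Z_k)$. By \eqref{eq:coco2}, both $g$ and $\nabla F(x_k)$ lie in the ball with center $(x_k-x_\star)/2$ and radius $\|x_k-x_\star\|/2$. This gives the first bound. Taking expectations in \eqref{eq:coco}, with $\phi=f(\cdot,Z_k)$, $x=x_\star$ and $y=x_k$, gives $\E_k\|g\|^2\le2\Delta(x_k)$. The second bound follows because $v_k\le\E_k\|\nabla f(x_k,Z_k)\|^2$.

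\paragraph{Proof of Lemma~\ref{lem:conc}.}
Fix $k$ and $\zeta\in\cX$, and define
\[
a(s)=\big(E_k-\|u_k\|^2+\|u_k+s\zeta\|^2\big)^{1/2},\qquad h(s)=\cosh(\lambda a(s)).
\]
The function $a$ is the norm of an affine map into $\cX\times\R$, so it is convex and $\|\zeta\|$-Lipschitz. The function $h$ is smooth, being a power series in $a^2$. Where $a>0$ we have $(a')^2+aa''=\|\zeta\|^2$. Since $a''\ge0$ and $\sinh t\le t\cosh t$ for $t\ge0$,
\[
h''=\lambda^2(a')^2\cosh(\lambda a)+\lambda a''\sinh(\lambda a)\le\lambda^2\|\zeta\|^2h.
\]
By continuity, this bound on $h''$ holds everywhere. Moreover, $h(s)\le h(0)e^{\lambda s\|\zeta\|}$ for $s\ge0$, and $\int_0^1(1-s)e^s\,ds<1$. If $\lambda\|\zeta\|\le1$, Taylor's formula therefore gives
\[
\frac{h(1)}{h(0)}\le1+\frac{h'(0)}{h(0)}+\lambda^2\|\zeta\|^2.
\]
The ratio $h'(0)/h(0)$ is an $\cF_k$-measurable linear function of $\zeta$, bounded in absolute value by $\lambda\|\zeta\|$. The right-hand side is thus nonnegative for \emph{every} $\zeta$. We take $\zeta=\zeta_k$ and use $\sqrt{E_{k+1}}\le a(1)$ to obtain
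\[
\E_k\bigg[\frac{\cosh(\lambda\sqrt{E_{k+1}})}{\cosh(\lambda\sqrt{E_k})}\,\mathbf 1_{\{\lambda\|\zeta_k\|\le1\}}\bigg]\le\exp\big(\lambda^2\E_k\|\zeta_k\|^2\big).
\]
It follows that
\[
Y_k=\frac{\cosh(\lambda\sqrt{E_k})}{\cosh(\lambda\sqrt{E_{k_0}})}\prod_{i<k}\Big(\mathbf 1_{\{\lambda\|\zeta_i\|\le1\}}\,e^{-\lambda^2\E_i\|\zeta_i\|^2}\Big)
\]
is a nonnegative supermartingale with $Y_{k_0}=1$. By the maximal inequality, $\max_kY_k\le e^\ell/2$ with probability at least $1-2e^{-\ell}$. The claim follows from $e^t/2\le\cosh t\le e^t$ for $t\ge0$. \qed

\section{Appendix: Sections~\ref{sec:setting} and~\ref{sec:main}}\label{app:main}
We take $L=D=1$ in this appendix and in the next.

\subsection{Proof of Proposition~\ref{prop:steps}}\label{app:steps}
The distance to $x_\star$ does not increase if $\hat\eta_k\|g_k\|^2\le2\ip{g_k}{x_k-x_\star}$. In case (i), this follows from \eqref{eq:coco2}. In cases (ii) and (iii), the rule and interpolation give $\hat\eta_k\|g_k\|^2\le2(f(x_k,Z_k)-f(x_\star,Z_k))$, and convexity gives the required bound.

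Now let $\eta_k\le1/4$. By smoothness, the line search accepts every trial step at most $2(1-\theta)$, and $2(1-\theta)\ge1/4$. The Polyak ratio is at least $1/2$. In both cases $\hat\eta_k=\eta_k$. \qed

\subsection{Proof of Lemma~\ref{lem:gd}}
Discard any zero steps. Write $y_1=y$ and $y_{i+1}=y_i-\gamma_ig_i$, where $g_i=\nabla F(y_i)$, and let $s_i=\sum_{j<i}\gamma_j$. By \eqref{eq:coco2}, $\ip{g_{i+1}-g_i}{g_i}\le-\|g_{i+1}-g_i\|^2$, so $\|g_{i+1}\|\le\|g_i\|$. By \eqref{eq:coco} and $\gamma_i\le1$,
\[
F(y_{i+1})-F(y_i)\le-\gamma_i\ip{g_{i+1}}{g_i}-\frac{\gamma_i}2\|g_{i+1}-g_i\|^2=-\frac{\gamma_i}2\big(\|g_i\|^2+\|g_{i+1}\|^2\big).
\]
Define $\Phi_i=\|y_i-w\|^2+2s_i(F(y_i)-F(w))+s_i^2\|g_i\|^2$. Since $\ip{g_i}{y_i-w}\ge F(y_i)-F(w)$,
\begin{align*}
\Phi_{i+1}-\Phi_i&\le\gamma_i^2\|g_i\|^2+2s_{i+1}\big(F(y_{i+1})-F(y_i)\big)+s_{i+1}^2\|g_{i+1}\|^2-s_i^2\|g_i\|^2\\
&\le s_is_{i+1}\big(\|g_{i+1}\|^2-\|g_i\|^2\big)\le0.
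\end{align*}
The final value of $\Phi$ is therefore at most $\Phi_1=\|y-w\|^2$. On the other hand, convexity gives
\[
\|y'-w\|^2+2h\big(F(y')-F(w)\big)\ge\|y'-w\|^2+2h\ip{\nabla F(w)}{y'-w}\ge-h^2\|\nabla F(w)\|^2.
\]
Hence $h^2\|\nabla F(y')\|^2-h^2\|\nabla F(w)\|^2\le\|y-w\|^2$. \qed

\subsection{Proof of Lemma~\ref{lem:env}}
For every $y$, smoothness and Young's inequality give
\[
\Delta(x)\le\Delta(y)+\tfrac14\|\nabla F(y)\|^2+\tfrac32\|x-y\|^2\le\tfrac32\big(\Delta(y)+\|x-y\|^2\big).
\]
This proves the first claim. For the second, put $s=t+\gamma$, $M=M_s(x)$ and $g=\nabla F(x)$. Let $y$ be the minimizer in the definition of $M_s(x)$. It is a proximal point, so it depends continuously on $x$. It satisfies $\nabla F(y)=2(x-y)/s$, and therefore $\Delta(y)=M-\frac s4\|\nabla F(y)\|^2$. By \eqref{eq:coco} and $s\ge1$,
\begin{equation}\label{eq:envip}
\ip g{x-y}\ge\Delta(x)-M+\tfrac14\|\nabla F(y)\|^2+\tfrac12\|g-\nabla F(y)\|^2\ge\Delta(x)-M+\tfrac16\|g\|^2.
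\end{equation}
Let $y'=(ty+\gamma x)/s$ and $u=(x-\gamma g-y')/\sqrt t$. Using $x-y'=\frac ts(x-y)$, convexity, and then \eqref{eq:envip},
\[
\Delta(y')+\|u\|^2\le\frac tsM+\frac\gamma s\Delta(x)-\frac{2\gamma}s\ip g{x-y}+\frac{\gamma^2}t\|g\|^2\le N+\gamma\Big(\frac\gamma t-\frac1{3s}\Big)\|g\|^2\le N.
\]
The last step uses $\gamma s/t\le5/16<1/3$. In particular, $\|u\|^2\le N$. Finally, using $y'$ in the definition of $M_t$ gives
\[
M_t\big(x-\gamma(g+\xi)\big)\le\Delta(y')+\|u+\zeta\|^2\le N+2\ip u\zeta+\|\zeta\|^2.
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:schedules}}\label{app:cor}
(i): We have $\alpha=\log(\eta_1/\eta_n)/(n-1)\ge\log(n)/(n-1)\ge1/n\ge\gamma_n$. Also $\gamma_{j+1}\ge e^{-\alpha}\gamma_j$, so $\gamma_j-\gamma_{j+1}\le\alpha\gamma_j$. Summing over $k\le j<n$ gives $\gamma_k\le\alpha T_k$. Thus $K\le\alpha$, and $1/T_1\le\alpha$ because $\gamma_1=1$. Now apply Theorem~\ref{thm:main}.

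\medskip\noindent
(ii): Put $\delta=1/(300\ell n)$. We claim that
\begin{equation}\label{eq:tunedfacts}
J\le\delta,\qquad K\le n^{2/n}-1\le\frac{4\log n}n,\qquad\frac{\delta n^2}{36}\le T_1\le\Big(1+\frac{n\sqrt\delta}2\Big)^2.
\end{equation}
The bounds on $J$ and $K$ follow directly from \eqref{eq:tuned}. Next,
\[
\sqrt{T_k}-\sqrt{T_{k+1}}=\frac{\gamma_k}{\sqrt{T_k}+\sqrt{T_{k+1}}}\le\frac{\sqrt\delta}2,
\]
which gives the upper bound on $T_1$. In particular, $\gamma_k\le\sqrt{\delta T_1}\le1/4$, so \eqref{eq:tuned} agrees with \eqref{eq:time} and Assumption~\ref{ass:step} holds.

If the first term attains the minimum in \eqref{eq:tuned} for at least $n/2$ indices, then $T_1\ge n\ge\delta n^2$. Otherwise the second term attains it for at least $n/2$ indices. Each of these has $\sqrt{T_k}-\sqrt{T_{k+1}}\ge\sqrt\delta/3$, because $T_k\le2T_{k+1}$. This proves \eqref{eq:tunedfacts}. It follows that $\rho\le C\ell/n$, and Theorem~\ref{thm:main} gives the claim. \qed

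\subsection{Proof of Proposition~\ref{prop:limits}}
(i): We use the ``lazy'' event of \cite{GPP26}. Let $x_1=0$, let $Z$ be Bernoulli with mean $p$, and consider the two problems $f_\pm(x,Z)=\frac Z2(x\mp1)^2$. With probability $(1-p)^n\ge e^{-2pn}\ge\beta^{2/5}$, all observed losses vanish. Given this event, $\hat x$ has the same law in both problems. In one of them, $|\hat x-x_\star|\ge1$ therefore holds with probability at least $\frac12\beta^{2/5}>\beta$. Since $\Delta(x)=\frac p2(x-x_\star)^2$, the claim follows.

\medskip\noindent
(ii): We first record a bound valid for every schedule with steps at most $1$. For the deterministic loss $x^2/(4T_1)$ and $x_1=1$, every iterate is at least $1-\sum_k\gamma_k/(2T_1)\ge1/2$. Hence every iterate $x$, and also $x=\bar x_n$, satisfies
\begin{equation}\label{eq:bias}
\Delta(x)\ge\frac1{16T_1},\qquad|\nabla F(x)|\ge\frac1{4T_1}.
\end{equation}
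Let $c_1=32^{-3/2}7^{-1/2}$. If $\eta n<32/c_1$, then \eqref{eq:bias} proves the claim. Otherwise, put $a=(\eta n)^{-1/2}$, $\theta=\eta/4$ and $\nu=\theta a^2=1/(4n)$. Let $Z$ be a uniform sign, and define
\[
f((s,y),Z)=\tfrac18(y-Zas)^2+\tfrac18(y_+)^2,\qquad x_1=(1,0),\qquad x_\star=0,
\]
where $y_+=\max\{y,0\}$. These losses are convex and $1$-smooth, and they are minimized at $0$. The iterates obey
\[
y_{k+1}=\psi(y_k)+\theta aZ_ks_k,\qquad s_{k+1}=s_k+\theta aZ_k(y_k-Z_kas_k),\qquad\psi(y)=y-\theta\big(\tfrac32y+\tfrac12|y|\big).
\]
Note that $(1-2\theta)|y|\le|\psi(y)|\le(1-\theta)|y|$. Proposition~\ref{prop:steps} gives $|s_k|\le1$, and induction then gives $|y_k|\le a$. Hence $|s_{k+1}-s_k|\le2\nu$, and so $s_k\ge1/2$ for all $k\le n+1$. By the symmetry of $Z_k$,
\begin{gather*}
(1-\eta)\E y_k^2+\theta\nu/4\le\E y_{k+1}^2\le(1-\theta)\E y_k^2+\theta\nu,\\
\E y_{k+1}^4\le(1-\theta)\E y_k^4+6\theta\nu\,\E y_k^2+\theta^2\nu^2.
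\end{gather*}
Therefore $\E y_k^2\le\nu$ and $\E y_k^4\le7\nu^2$ for all $k$, while $\E y_k^2\ge\nu/32$ if $k\ge1+1/\eta$. For these $k$, which make up at least half of $[n]$, H\"older's inequality gives
\[
\E|y_k|\ge(\E y_k^2)^{3/2}(\E y_k^4)^{-1/2}\ge c_1\sqrt\nu.
\]
Summing the recursion for $\E y_k$, we obtain
\[
3\,\E\bar y_n=-\frac1n\sum_{k=1}^n\E|y_k|-\frac{8\,\E y_{n+1}}{\eta n}\le-\frac{c_1\sqrt\nu}2+\frac{8\sqrt\nu}{\eta n}\le-\frac{c_1\sqrt\nu}4.
\]
Since $\E\bar y_n^2\le\nu$, the Paley--Zygmund inequality gives $\bbP(|\bar y_n|\ge c\sqrt\nu)\ge c$. Finally, $|\partial_yF|=|y+y_+|/4\ge|y|/4$. \qed

\section{Appendix: Section~\ref{sec:law}}\label{app:law}
\subsection{Proof of Theorem~\ref{thm:upper}}
If $\beta T_1\le1$, then $m=1$, $\omega_1=J$ and $\omega_2=K^2$, so the result follows from Theorem~\ref{thm:main}. Assume now that $\beta T_1>1$ and $\max_k\gamma_k\le1/(4H)$. Then the method is plain SGD and $m\le2\beta T_1$. Also $\ell\le3H$, so $\ell\gamma_k\le1$.

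\medskip\noindent\textbf{Step 1: Expected risk.}
Fix $k$ with $T_k\le T_1/2$. For $i\le k$, let $t_i=1+\sum_{j=i}^{k-1}\gamma_j$ and $\mu_i=M_{t_i}(x_i)$. Lemma~\ref{lem:env} and \eqref{eq:basic} give, for $i<k$,
\[
\E_i\mu_{i+1}\le\mu_i-\frac{\gamma_i}{t_i}\big(\Delta(x_i)-\mu_i\big)+\frac{5\gamma_i^2}{2t_i}\Delta(x_i)\le\Big(1+\frac{5\gamma_i^2}{2t_i}\Big)\mu_i.
\]
The second step uses $\frac52\gamma_i\le1$ and $\Delta(x_i)\ge\mu_i$. Since $\sum_{i<k}\gamma_i/t_i\le\log t_1\le H$, the product of these factors is at most $e^{5/8}<2$. Moreover, $\mu_1\le1/t_1\le2/T_1$ and $\Delta(x_k)\le\frac32\mu_k$. Thus $\E\Delta(x_k)\le6/T_1$, and
\begin{equation}\label{eq:meannoise}
\E\big[v_k+\|\xi_k\|^2\big]\le24/T_1.
\end{equation}

\medskip\noindent\textbf{Step 2: Exceptional times.}
Set $\rho=T_1^{-1}+192\ell^2\omega_1$ and $K=\sqrt{192\omega_2}$. We claim that \eqref{eq:main} holds, for these values of $\rho$ and $K$, with probability at least $1-\beta$. This is trivial if $\rho>\eps^2/4$. Otherwise, choose $k_0$ as in the final paragraph of Section~\ref{sec:proof}. Then \eqref{eq:restart} holds, and $T\le\eps^2T_1\le T_1/2$.

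For $q=1,2$, take the $\min\{m,n\}$ indices with the largest $w_{k,q}$, and let $A_q$ consist of those that are at least $k_0$. Every $k\ge k_0$ outside $A_q$ has $w_{k,q}\le\omega_q$. Since $192\omega_1\le\rho/\ell^2\le\eps^2/(\ell^2T)$, condition \eqref{eq:small} holds. By \eqref{eq:meannoise},
\[
\E\sum_{k\in A_q}w_{k,q}\big(v_k+\|\xi_k\|^2\big)\le\frac{24m\omega_q}{T_1}\le48\beta\omega_q.
\]
By Markov's inequality, each of the two sums exceeds $192\omega_q$ with probability at most $\beta/4$. Hence $\bbP(\Omega)\ge1-\beta/2$. As $4e^{-\ell}=\beta/2$, Proposition~\ref{prop:core} proves the claim.

\medskip\noindent\textbf{Step 3: Conclusion.}
The bound on $\cE_1$ follows from $\rho\le C\ell^2\Lambda_1(\beta)$. Since $\ell\gamma_k\le1$, we have $\ell w_{k,1}\le\sqrt{w_{k,2}}$, and the Cauchy--Schwarz inequality gives $\ell\omega_1\le\sqrt{\omega_2}$. Therefore $\rho+\ell K\le C\ell\sqrt{\Lambda_2(\beta)}$, which gives the bound on $\cE_2$. \qed

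\subsection{Proof of Theorem~\ref{thm:lower}}
It suffices to give a problem for each of the three terms of \eqref{eq:profile}, and to use the one for the largest term. The first term is covered by \eqref{eq:bias}. For the other two we may assume that $T_1>1$. The sets
\[
I_j=\{k\in[n]:2^{j-1}<T_k\le2^j\},\qquad1\le j\le\lceil\log_2T_1\rceil,
\]
cover all indices with nonzero weight, and there are at most $2H$ of them.

\medskip\noindent\textbf{Step 1: The problem.}
We adapt a family of losses from \cite{ZTZ23}. Fix $j$, $p\in(0,1]$ and $a>0$ with $a^2\le1/2$. Let $t=2^j$ and $N=\lceil n^2/\beta\rceil$. The sample $Z$ equals $0$ with probability $1-p$, and is otherwise uniform on $\{\pm1,\dots,\pm N\}$. For $x=(s,y)\in\R\times\R^N$, define
\[
f(x,0)=\frac{\|y\|^2}{8t},\qquad f(x,\pm i)=\frac{\|y\|^2}{8t}+\frac14\big(y^{(i)}\mp as\big)^2,\qquad x_1=(1,0).
\]
These are convex $1$-smooth quadratics, minimized at $x_\star=0$. Their mean is
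\[
F(x)=\frac{\|y\|^2}{8t}+\frac p4\Big(\frac{\|y\|^2}N+a^2s^2\Big),
\]
so $\cE_q\ge\|y_{n+1}\|^2/(16t^q)$ for $q=1,2$.

Let $\cR=\{k:Z_k\ne0\}$. Let $\mathcal D$ be the event that the values $|Z_k|$, $k\in\cR$, are distinct. Then $\bbP(\mathcal D^c)\le n^2/N\le\beta$. Let $\mathcal S$ be the event that $a^2\sum_{k\in\cR}\gamma_k\le1$.

Work on $\mathcal D\cap\mathcal S$, and let $k\in\cR$. Coordinate $|Z_k|$ of $y_k$ is still zero, so $s_{k+1}=(1-\gamma_ka^2/2)s_k$. Steps outside $\cR$ leave $s$ unchanged. Hence $s_k\ge1/2$ throughout, and step $k$ gives coordinate $|Z_k|$ an absolute value of at least $\gamma_ka/4$. The later steps multiply this coordinate by $\prod_{i>k}(1-\gamma_i/(4t))$, which is at least $3/4$ when $k\in I_j$. Since $t^q\le4T_k^q$ on $I_j$, we conclude that
\begin{equation}\label{eq:lowerkey}
\cE_q\ge2^{-11}a^2\sum_{k\in\cR\cap I_j}w_{k,q}\qquad\text{on }\mathcal D\cap\mathcal S.
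\end{equation}

\medskip\noindent\textbf{Step 2: The second term.}
Take $p=1$ and $a^2=1/(2T_1)$, so that $\cR=[n]$ and $\mathcal S$ always holds. Choose the set $I_j$ of largest total weight. By \eqref{eq:lowerkey}, $\cE_q\ge c\,(HT_1)^{-1}\sum_kw_{k,q}$ with probability at least $1-\beta>\beta$.

\medskip\noindent\textbf{Step 3: The third term.}
Let $A$ attain the maximum in \eqref{eq:profile}. Choose $j$ such that $A\cap I_j$ has total weight at least $m\omega_q/(2H)$, and list its weights as $z_1\ge z_2\ge\cdots$. Since $\beta\le1/8$, we have $m\le T_1$, and so
\[
\sum_iz_i\le(1+\log m)\max_i(iz_i)\le H\max_i(iz_i).
\]
There is therefore a nonempty set $A'\subseteq I_j$, of size $b\le m$, in which every weight is at least $m\omega_q/(2bH^2)$. Take
\[
p=\frac{8\beta}b,\qquad a^2=\frac b{32m},\qquad\text{so that}\quad a^2p\sum_{k=1}^n\gamma_k\le\frac14.
\]
The set $\cR$ meets $A'$ with probability at least $1-e^{-8\beta}\ge5\beta$. Condition on the first element of $\cR\cap A'$ being $k$. Every other index then belongs to $\cR$ with probability at most $p$. By Markov's inequality, $a^2\sum_{i\in\cR\setminus\{k\}}\gamma_i\le1/2$ with conditional probability at least $1/2$. In that case $\mathcal S$ holds, because $a^2\gamma_k\le1/2$. Thus
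\[
\bbP\big(\mathcal D\cap\mathcal S\cap\{\cR\cap A'\ne\emptyset\}\big)\ge\tfrac52\beta-\beta>\beta.
\]
On this event, \eqref{eq:lowerkey} gives $\cE_q\ge2^{-17}\omega_q/H^2$. \qed

\subsection{The Entries of Table~\ref{tab:rates}}
We ignore logarithmic factors and write $i=n-k+1$. The first three schedules have $\gamma_k\asymp(i/n)^a$ with $a=0,1,2$, so $T_k\asymp1+i^{a+1}/n^a$ and $m\asymp\max\{1,\beta n\}$. Let $i_0=n^{a/(a+1)}$. Then $w_{k,2}\asymp(i/n)^{2a}$ for $i\le i_0$, and $w_{k,2}\asymp i^{-2}$ for $i\ge i_0$. The largest weight is of order $i_0^{-2}$, about $i_0$ weights have this order, and the total weight is of order $1/i_0$. Hence
\[
\Lambda_2(\beta)\asymp\frac1{i_0\max\{i_0,\beta n\}}.
\]
For the excess risk, $w_{k,1}\lesssim1/n$ if $a\ge1$, while $w_{k,1}\asymp1/i$ if $a=0$. For the geometric schedule, the argument of Appendix~\ref{app:cor}(i) gives $K\lesssim1/n$ and $T_1\asymp n$, so $\Lambda_q(\beta)\asymp n^{-q}$.

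\section{Appendix: Section~\ref{sec:ext}}\label{app:noise}
\subsection{Proof of Theorem~\ref{thm:noise}}
\textbf{Step 1: Normalization.}
Let $R=4D+4B/L+(\sigma_\star/L)\sqrt{n/\ell}$, and normalize as in Section~\ref{sec:proof} with $R$ in place of $D$. In the new units,
\[
L=1,\qquad\|x_1-x_\star\|\le\tfrac14,\qquad B\le\tfrac14,\qquad\sigma_\star^2\le\ell/n.
\]
Take $k_0=1$ and $T=T_1$, and recall that $\delta=\eps/(\ell n)$. The assumption on $n$ says that $\delta n^2\ge144$. By \eqref{eq:tunedfacts}, $4\le\delta n^2/36\le T\le\delta n^2$. Consequently,
\[
\frac{\gamma_k^2}{T_k}\le\delta\le\frac{\eps^2}{\ell^2T},\qquad\gamma_k\le\frac\eps\ell,\qquad\sigma_\star^2T\le\eps.
\]
By \eqref{eq:noise}, $v_k\le4\Delta(x_k)+2\sigma_\star^2\le4\Delta(x_k)+4/T$. The same display shows by induction that all $x_k$ and $\xi_k$ are square integrable. Thus Proposition~\ref{prop:core} applies, with $A_1=A_2=\emptyset$ and $K=4\log(n)/n$. It remains to bound $\max_k\|\xi_k\|$.

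\medskip\noindent\textbf{Step 2: Localization.}
By \eqref{eq:coco}, the vector $u_k=x_k-x_\star-\gamma_k\nabla F(x_k)$ satisfies $\|u_k\|^2\le\|x_k-x_\star\|^2-2\gamma_k\Delta(x_k)$. Therefore
\[
E_k=\|x_k-x_\star\|^2+2\sum_{i<k}\gamma_i\Delta(x_i)
\]
is driven by $\zeta_k=-\gamma_k\xi_k$, and $2\sum_{i\le k}\gamma_i\Delta(x_i)\le E_k$. Apply Lemma~\ref{lem:conc} with $\lambda=8\ell$. With probability at least $1-\beta/2$, its conclusion holds and $\|\nabla f(x_\star,Z_k)\|\le B$ for all $k\in[n]$.

On this event we show by induction that $E_k\le1/4$. Suppose that this holds at all times before $k$. For $i<k$, eq.~\eqref{eq:noise} gives $\|\xi_i\|\le3/4$, so $\lambda\|\zeta_i\|\le8\eps\le1$. Moreover,
\[
\sum_{i<k}\gamma_i^2v_i\le\frac\eps\ell\bigg(4\sum_{i<k}\gamma_i\Delta(x_i)+2\sigma_\star^2T\bigg)\le\frac\eps\ell\Big(\frac12+2\eps\Big)\le\frac\eps\ell.
\]
Hence $\sqrt{E_k}\le\frac14+8\eps+\frac18\le\frac12$, which completes the induction. It follows that $\max_k\|\xi_k\|\le1$ on this event, and so $\bbP(\Omega)\ge1-\beta/2$.

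\medskip\noindent\textbf{Step 3: Conclusion.}
Since $1/T\le C\ell/n$, Proposition~\ref{prop:core} gives $\|\nabla F(x_{n+1})\|\le C\ell\log(n)/n$ with probability at least $1-\beta$. In the original units the bound is $CLR\,\ell\log(n)/n$. Substituting the value of $R$ proves the theorem. \qed

\end{document}
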